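# $\mathcal H_\infty$-Optimal Dampers for the 1D Wave Equation as the Internal Damping Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A viscous damper cannot change the static gain of a string, so this gain bounds from below the $\mathcal H_\infty$ norm from forcing to average displacement. Computations of Mlinarić, Gugercin, and Tomljanović, for one value of the internal damping $d$, indicate that the bound is attained on a whole region of damper positions and viscosities. We ask what becomes of this region as $d\to0$. For a homogeneous string, scaled to unit length and stiffness, we show that it never disappears: the midpoint damper of viscosity $2$ is optimal for every $d\ge0$ and every nonnegative forcing profile. The shape of the region depends strongly on the forcing. Under uniform forcing, it breaks into at least $c\,d^{-2/3}$ components, with $c>0$. For each fixed viscosity near $2$, the optimal positions converge in measure to a nowhere dense set of positive measure, and we find the exact asymptotics of the number of their components. Under boundary forcing, exactly two positions survive at $d=0$, namely $1/2$ and $1/4$. The optimal region around each has width of order $d$, with an explicit coefficient.

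**Keywords:** damping optimization, wave equation, $\mathcal H_\infty$ norm, static gain, small divisors

## 1 Introduction

A string of length $\ell$ and stiffness $k$, with internal damping $d\ge0$ and one damper of viscosity $g\ge0$ at position $p\in(0,\ell)$, is described by

$$
q_{tt}+(d+g\delta_p)q_t=kq_{xx}+b(x)u(t),\qquad q(0,t)=b_Lu(t),\quad q(\ell,t)=b_Ru(t).
$$

We take zero initial data, a scalar input $u$, and the output $y(t)=\frac1\ell\int_0^\ell q(x,t)\,dx$. *Uniform forcing* means $b\equiv1$ and $b_L=b_R=0$. *Boundary forcing* means $b\equiv0$, $b_L=1$, and $b_R=0$.

Mlinarić, Gugercin, and Tomljanović [MGT25] computed the transfer function $H$ from $u$ to $y$ in both cases and posed the problem of minimizing $\|H\|_{\mathcal H_\infty}$ over $(p,g)$. They showed that $H(0)$ does not depend on the damper, so it is a lower bound for the objective. In their example ($\ell=10$, $k=1$, $d=0.08$), the bound is reached numerically on a region of the $(p,g)$ plane. With a damper from this region, no harmonic input is amplified more than a constant one.

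In that example, the internal damping alone keeps the high modes small. We ask whether the region survives when this help is withdrawn, and in what form.

### 1.1 Prior Work on Pointwise Damping of Strings

Free vibrations of a string with a point damper are studied in [BRT82, MJ02, CH08]. The special role of the impedance-matched viscosity $g=2\sqrt k$ is classical: for $d=0$, such a damper at the midpoint absorbs symmetric waves without reflection. For a string with one free end, the midpoint gives the fastest energy decay [AHT01]. With fixed ends, decay rates depend on the Diophantine properties of $p/\ell$; see [Tuc98, CPS+23].

Lyapunov trace criteria for discretized strings are treated in [TV25, TT26]. Tambača and Truhar [TT26] note that the nodes of the retained modes separate the local minima of their criterion. Nodes play a similar role below, although here the internal damping decides how many modes matter. To our knowledge, the $\mathcal H_\infty$-optimal set has been examined only through the computations in [MGT25].

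### 1.2 Prior Work on Static Gains and Positivity

It is well known that the induced gains of a system with nonnegative impulse response equal its static gain; see, e.g., [Ran15]. Our positivity proof uses the exponential substitution behind the classical maximum principle for the telegraph equation [PW67, Chapter 4]. For a boundary-forced string with sufficiently strong distributed viscous and Kelvin–Voigt damping, equality of certain asymptotic gains with their static values is proved in [KKK18]. We also borrow Den Hartog's idea [DH56] of testing frequencies at which the response does not depend on the viscosity.

### 1.3 Outline

After scaling to $\ell=k=1$, our results are as follows.

1. For every $d\ge0$ and every nonnegative forcing profile, the damper $(p,g)=(\frac12,2)$ gives a nonnegative impulse response and is therefore optimal. For $d>0$, it is an interior point of the optimal set for both uniform and boundary forcing (Theorem 2.1).
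2. Under uniform forcing and at fixed viscosity, the set $\mathcal P(d)$ of optimal positions converges in measure as $d\to0$ to the nowhere dense set $\mathcal P(0)$. The Lebesgue measure $|\mathcal P(0)|$ is positive for viscosities near $2$ (Theorem 3.3).
3. As $d\to0$, the number of components of $\mathcal P(d)$ is
$$\frac{2}{\pi^4}\big(|\mathcal P(0)|+o(1)\big)\Big(\frac{96}{d}\Big)^{2/3}.$$
The same expression is a lower bound for the number of components of the planar optimal set (Theorem 3.4).
4. Under boundary forcing with $d=0$, the optimal positions are exactly $\frac12$ and $\frac14$ (Theorem 4.1). We determine the width of the optimal set around them to first order in $d$ (Theorem 4.3).

Section 2 contains the results common to both forcings. Sections 3 and 4 treat uniform and boundary forcing, and Section 5 concludes.

## 2 Wave Equation

Rescaling space and time replaces $(p,g,d)$ by $(p/\ell,\ g/\sqrt k,\ d\ell/\sqrt k)$ and multiplies the norm by a constant. From now on, $\ell=k=1$ and $p'=1-p$.

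### 2.1 Transfer Functions and Optimal Sets

We have $H(s)=\int_0^1G(x,s)\,dx$, where $G$ is continuous in $x$ and solves

$$
\begin{gathered}
(s^2+ds)G-G_{xx}=b\quad(x\ne p),\qquad G(0)=b_L,\quad G(1)=b_R,\\
G_x(p^+)-G_x(p^-)=gs\,G(p).
\end{gathered}\tag{2.1}
$$

Put $z^2=s^2+ds$ and $\kappa=gs/z$. By [MGT25, Theorems 3.1 and 4.1], the transfer functions for uniform and boundary forcing are

$$
H_{\rm u}=\frac1{z^2}-\frac{N_{\rm u}}{z^3D},\qquad H_{\rm b}=\frac{N_{\rm b}}{zD},\tag{2.2}
$$

where

$$
\begin{aligned}
D&=\sinh z+\kappa\sinh(zp)\sinh(zp'),\\
N_{\rm u}&=4\sinh^2\tfrac z2+8\kappa\sinh\tfrac z2\,\sinh\tfrac{zp}2\,\sinh\tfrac{zp'}2,\\
N_{\rm b}&=2\sinh^2\tfrac z2+2\kappa\sinh(zp')\sinh^2\tfrac{zp}2 .
\end{aligned}
$$

The static gains are $H_{\rm u}(0)=\frac1{12}$ and $H_{\rm b}(0)=\frac12$. For $s=i\omega$ with $\omega>0$, we take $z=s\sqrt{1+d/s}$.

The functions $D/z$, $N_{\rm b}/z^2$, and $(zD-N_{\rm u})/z^4$ are entire in $(s,p,g,d)$, and $D/z=1$ at $s=0$. The function $D/z$ vanishes exactly when the homogeneous version of (2.1) has a solution $G\neq0$. Such a solution satisfies

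$$
(s^2+ds)\|G\|_{L^2}^2+gs|G(p)|^2+\|G_x\|_{L^2}^2=0.\tag{2.3}
$$

Call a frequency $\omega\ge0$ *regular* if $D/z\ne0$ at $s=i\omega$. The other frequencies form a discrete set, which is empty for $d>0$ by (2.3). For $d=0$ we have $D=i\sin\omega-g\sin(\omega p)\sin(\omega p')$. Hence every $\omega<\pi$ is regular, and every frequency is regular if $g>0$ and $p$ is irrational.

For all $d\ge0$, we set $\|H\|_{\mathcal H_\infty}=\sup_\omega|H(i\omega)|\in(0,\infty]$, the supremum being over regular frequencies. This quantity is lower semicontinuous in $(p,g,d)$. We call a damper *optimal* if $\|H\|_{\mathcal H_\infty}=H(0)$, and we denote the sets of optimal dampers by $\mathcal O_{\rm u}(d)$ and $\mathcal O_{\rm b}(d)$. Theorem 2.1 shows that they are nonempty, so they are exactly the sets of global minimizers.

An optimal damper is *strict* if, after removable singularities are removed,

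$$
\Delta(\omega)=\frac{H(0)^2-|H(i\omega)|^2}{\omega^2}>0\qquad\text{for all }\omega\ge0 .
$$

The function $\Delta$ is jointly analytic in $(\omega,p,g,d)$ at regular frequencies, including $\omega=0$. This gives the following stability property.

**(S)** If $(p_0,g_0)$ is strict for $d_0$ and all frequencies in $[0,\Omega]$ are regular for these parameters, then $|H(i\omega)|\le H(0)$ on $[0,\Omega]$ for all $(p,g,d)$ near $(p_0,g_0,d_0)$.

### 2.2 A Damper That Is Optimal for Every Internal Damping

For $d>0$, the impedance of the string depends on the frequency, and no viscous damper absorbs waves perfectly. Nevertheless, all the resulting corrections have a favorable sign.

**Theorem 2.1.** *Let $d\ge0$ and $(p,g)=(\frac12,2)$. Let $b\ge0$ be continuous and $b_L,b_R\ge0$, with $b,b_L,b_R$ not all zero. Then $H$ is the Laplace transform of an integrable function $h\ge0$. The damper is optimal and strict, and the induced $L^r$ gain equals $H(0)$ for every $1\le r\le\infty$. If $d>0$, then $(\frac12,2)$ is an interior point of both $\mathcal O_{\rm u}(d)$ and $\mathcal O_{\rm b}(d)$.*

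*Proof.* For $0\le x\le\frac12$, put $F(x)=G(x,s)+G(1-x,s)$ and $f(x)=b(x)+b(1-x)$. Then $H=\int_0^{1/2}F\,dx$, and the interface condition becomes $F'(\frac12)=-sF(\frac12)$. With $\lambda=s+d/2$,

$$
\lambda^2F-F''=f+\tfrac{d^2}4F,\qquad F(0)=b_L+b_R,\qquad F'(\tfrac12)+\lambda F(\tfrac12)=\tfrac d2F(\tfrac12).
$$

The Green's function for the left-hand sides is

$$
K(x,x')=\frac{e^{-\lambda|x-x'|}-e^{-\lambda(x+x')}}{2\lambda}=\frac12\int_{|x-x'|}^{x+x'}e^{-st}e^{-dt/2}\,\mathrm dt .
$$

Therefore

$$
F(x)=(b_L+b_R)e^{-\lambda x}+\int_0^{1/2}K(x,x')\Big(f+\tfrac{d^2}4F\Big)(x')\,dx'+\tfrac d2K(x,\tfrac12)F(\tfrac12).
$$

For real $s>0$ we have $0\le K\le1/(2\lambda)$, so the Neumann series of this equation converges uniformly in $x$ for large real $s$. All coefficients are nonnegative, and products of Laplace transforms correspond to convolutions. Thus each term, integrated over $x$, is the Laplace transform of a nonnegative function. By monotone convergence, $H$ is the transform of some $h\ge0$ for large $s$, and $h\not\equiv0$.

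Landau's theorem [Wid41, Chapter II, §5] states that a finite abscissa of convergence of such a transform is a singular point of it. The function $H$ is meromorphic, and by (2.3) it has no pole in $[0,\infty)$. So the abscissa is negative, $h$ has moments of all orders, and $\int h=H(0)$. Young's inequality bounds every $L^r$ gain by $H(0)$, and long constant inputs show equality. Moreover, $|H(i\omega)|<H(0)$ for $\omega\ne0$, and

$$
\Delta(0)=\int h\int t^2h-\Big(\int th\Big)^2>0 .
$$

Finally, fix $d>0$. As $\omega\to\infty$, we have $\operatorname{Re}z\to d/2$ and $\kappa\to g$, so $N_{\rm u}$ and $N_{\rm b}$ stay bounded. In

$$
D=\sinh(zp)\sinh(zp')\big(\coth(zp)+\coth(zp')+\kappa\big),
$$

both hyperbolic cotangents have positive real part, so $|D|$ stays bounded below. Hence $H_{\rm u},H_{\rm b}\to0$ uniformly for $(p,g)$ near $(\frac12,2)$. Property (S) covers the remaining frequencies. ∎

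In the original units, the minimal norms are thus exactly $\ell^2/(12k)$ and $\frac12$ for every $d$, and both are attained at $(\ell/2,\,2\sqrt k)$. Additional viscous dampers cannot lower them, since they do not change $H(0)$.

### 2.3 Frequency Domain Analysis for Weak Internal Damping

We argue with sequences and suppress their indices. Unless stated otherwise, $d\to0$ allows $d=0$.

**Lemma 2.2.** *There are compact intervals $J\subset(0,1)$ and $\Gamma\subset(0,\infty)$ such that $\mathcal O_{\rm u}(d)$ and $\mathcal O_{\rm b}(d)$ lie in the interior of $J\times\Gamma$ for all sufficiently small $d\ge0$.*

*Proof.* Take optimal dampers with $d\to0$, $p\to p_0\in[0,1]$, and $\tau=gpp'\to\tau_0\in[0,\infty]$. It suffices to show that $0<p_0<1$ and $0<\tau_0<\infty$. By (2.2),

$$
H=\frac{H^0+\tau s\psi H^\infty}{1+\tau s\psi},\qquad\psi=\frac{\sinh(zp)\sinh(zp')}{pp'z\sinh z},
$$

where

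$$
H_{\rm b}^\infty=\frac{\tanh\frac{zp}2}z,\qquad H_{\rm u}^\infty=\frac1{z^2}-\frac{2\tanh\frac{zp}2+2\tanh\frac{zp'}2}{z^3},
$$

and $H^0$ is the value of $H^\infty$ at $p=1$. Note that $\psi\to1$ if $p_0\in\{0,1\}$.

Outside a discrete subset of the imaginary axis, $H$ converges to a function bounded by $H(0)$. This limit is $H^0$ if $\tau_0=0$, and $H^\infty$ if $\tau_0=\infty$. If $0<\tau_0<\infty$ and $p_0\in\{0,1\}$, it is $H^0$ or $H^0/(1+\tau_0s)$. Each of these limits has an imaginary pole, which is a contradiction, except for boundary forcing with $p\to0$ and $gp\to\infty$.

In that case, we may assume $e^{i\pi/p}\to e^{i\theta}$. Fix a real $t\neq0$ with $L=-i\sin(\theta+t)\ne0$, and take $s=i(\pi/p+t)$. Since $z=s+O(d)$,

$$
pz\to i\pi,\qquad\sinh(zp')\to L,\qquad\frac D{gp}\to-itL,\qquad\frac{N_{\rm b}}g\to-2L .
$$

So $|H_{\rm b}|\to2/(\pi|t|)$, which exceeds $\frac12$ for small $t$. ∎

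We keep $J$ and $\Gamma$ fixed. Now consider a sequence with $d\to0$, $(p,g)\to(p_0,g_0)\in(0,1)\times(0,\infty)$, and regular frequencies $\omega\ge1$. Let $n$ be a nearest integer to $\omega/\pi$, let $j$ be a nearest integer to $np$, and set

$$
\zeta=\tfrac d2+i(\omega-n\pi),\qquad\rho=\pi(np-j),\qquad W=\zeta+g\rho^2 .
$$

Thus $\rho$ measures the distance of the damper from a node of the $n$th mode. Since $\operatorname{Re}\zeta\ge0$,

$$
|W|\ge|\zeta|\ge d/2,\qquad|W|\ge g\rho^2.\tag{2.4}
$$

After passing to a subsequence, $(\zeta,\rho)$ converges, $\omega$ converges in $[1,\infty]$, and the parities of $n$ and $j$ are fixed. We call the sequence *resonant* if $(\zeta,\rho)\to(0,0)$.

**Lemma 2.3.** *Along such a sequence, the following hold at $s=i\omega$.*

*(a) Suppose the sequence is not resonant. If $\omega\to\infty$, then $H_{\rm u},H_{\rm b}\to0$. If $\omega\to\omega_0<\infty$, they converge to their values at $(\omega_0,p_0,g_0,0)$.*

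*(b) If it is resonant and $n$ is odd, then*

$$
|H_{\rm u}|=\frac{4+o(1)}{n^3\pi^3|W|}+O(n^{-2}),\qquad|H_{\rm b}|=\frac{2+o(1)}{n\pi|W|}.
$$

*(c) If it is resonant and $n$ is even, then $n\ge2$ eventually, and*

$$
|H_{\rm u}|\le(1+o(1))\Big(\frac1{n^2\pi^2}+\frac{4g}{n^3\pi^3}\Big).
$$

*In this case $H_{\rm b}\to0$ for even $j$, while for odd $j$,*

$$
|H_{\rm b}|=(1+o(1))\frac{2g\,|p'\zeta-i\rho|}{n\pi|W|}+o(1).\tag{2.5}
$$

*Proof.* We have $\kappa/g\to1$ and $\tilde\zeta:=z-in\pi=\zeta+O(d^2)=(1+o(1))\zeta$. Put $\alpha=p\tilde\zeta+i\rho$ and $\beta=p'\tilde\zeta-i\rho$. Then

$$
zp=i\pi j+\alpha,\qquad zp'=i\pi(n-j)+\beta,\qquad(-1)^nD=\sinh\tilde\zeta+\kappa\sinh\alpha\sinh\beta.\tag{2.6}
$$

Let $(\zeta,\rho)\to(i\delta,\rho_0)$, where $|\delta|,|\rho_0|\le\pi/2$. Then

$$
(-1)^nD\to i\sin\delta-g_0\sin(p_0\delta+\rho_0)\sin(p_0'\delta-\rho_0),
$$

which vanishes only if $\delta=\rho_0=0$. Since $N_{\rm u}$ and $N_{\rm b}$ are bounded, (a) follows.

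In the resonant case, $\alpha\beta=\rho^2+o(|\zeta|)$. Hence (2.4) and (2.6) give $(-1)^nD=(1+o(1))W$.

If $n$ is odd, one of $j$ and $n-j$ is even, so $N_{\rm u}\to-4$. Also $N_{\rm b}\to-2$, which proves (b).

If $n$ is even, then $|\sinh\frac z2|=(\frac12+o(1))|\zeta|$, so $|N_{\rm u}|\le(4g+o(1))|\zeta|$. For even $j$, we have $N_{\rm b}=O(|\zeta|^2+|\beta||\alpha|^2)=o(|W|)$. For odd $j$, we have $N_{\rm b}=2g(1+o(1))(p'\zeta-i\rho)+o(|\zeta|)$. With (2.4), this proves (c). ∎

## 3 Uniform Forcing

For a fixed viscosity $g>0$, let

$$
\mathcal P(d)=\{p:(p,g)\in\mathcal O_{\rm u}(d)\}.
$$

If $g\notin\Gamma$, this set is empty for small $d\ge0$, so we assume $g\in\Gamma$ in the proofs. We describe the gaps that high modes cut out of $\mathcal P(d)$ (Section 3.1), study the limit $d\to0$ (Section 3.2), and count the components (Section 3.3).

### 3.1 Deriving the Resonance Gaps

Set

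$$
R=\max\{2,(\min\Gamma)^{-1/2}\},\qquad\Lambda=\frac1\pi\Big(\frac{96}d\Big)^{1/3},
$$

with $\Lambda=\infty$ for $d=0$. For odd $n$ and $0\le j\le n$, the *gap* $T_{j,n}$ is the set of $p\in J$ such that $|p-j/n|<Rn^{-5/2}$ and $|H_{\rm u}(i\omega)|>\frac1{12}$ for some regular $\omega$ with $|\omega-n\pi|<Rn^{-3}$.

**Lemma 3.1.** *Let $0<\varepsilon<\frac12$. There are $M_0$ and $d_1>0$ such that the following hold for all integers $M\ge M_0$, all $0\le d\le d_1$, and all $g\in\Gamma$.*

*(a) If $p\in J$ and $|H_{\rm u}(i\omega)|>\frac1{12}$ at a regular $\omega\ge M\pi$, then $p\in T_{j,n}$ for some $j$ and some odd $n\ge M$.*

*(b) For odd $n\ge M$, the gap $T_{j,n}$ is an interval or is empty. It is empty if $n>(1+\varepsilon)\Lambda$.*

*(c) If $d>0$, $n$ is odd, $M\le n\le(1-\varepsilon)\Lambda$, and $j/n\in J$, then $j/n\in T_{j,n}$. In particular, the position $j/n$ is not optimal for any viscosity.*

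*Proof.* It suffices to show that each claim eventually holds along every sequence with $n\to\infty$, $d\to0$, and $(p,g)$ convergent in $J\times\Gamma$.

Suppose $|H_{\rm u}(i\omega)|>\frac1{12}$ and $\omega\to\infty$. By Lemma 2.3, the sequence is resonant, $n$ is odd, and

$$
|W|\le\frac{48+o(1)}{\pi^3n^3}<\frac2{n^3}.
$$

By (2.4), we get $|\omega-n\pi|<Rn^{-3}$, $|p-j/n|<Rn^{-5/2}$, and $n\le(1+o(1))\Lambda$. This proves (a) and the second claim of (b).

For (c), take $p=j/n$ and $\omega=n\pi$. Then $W=d/2$, and Lemma 2.3(b) gives

$$
|H_{\rm u}|=\frac{1+o(1)}{12}\Big(\frac\Lambda n\Big)^3+o(1)>\frac1{12}.
$$

It remains to show that nonempty gaps are intervals. For these, $n^3d$ is bounded, so assume $n^3d\to Z\ge0$ and $g\to g_0$. Substitute $\omega=n\pi+Xn^{-3}$ and $p=j/n+Yn^{-5/2}$. In (2.6), locally uniformly for complex $(X,Y)$,

$$
n^3\tilde\zeta\to\tfrac Z2+iX,\qquad n^{3/2}\alpha\to i\pi Y,\qquad n^{3/2}\beta\to-i\pi Y .
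$$

Also $N_{\rm u}\to-4$, and therefore

$$
\frac1{H_{\rm u}}=\frac{z^3D}{zD-N_{\rm u}}\to\frac{i\pi^3}4\Big(\frac Z2+g_0\pi^2Y^2+iX\Big).
$$

These functions are holomorphic, so their derivatives converge as well. Hence $\phi_n=|1/H_{\rm u}|^2$ converges in $C^2([-R,R]^2)$ to

$$
\phi=\frac{\pi^6}{16}\Big[X^2+\Big(\frac Z2+g_0\pi^2Y^2\Big)^2\Big].
$$

On the boundary of the square, $\phi\ge\pi^6/4>144$. So eventually each component of $\{\phi_n<144\}$ contains an interior local minimum of $\phi_n$. The origin is the only critical point of $\phi$, so all critical points of $\phi_n$ tend to it.

If $Z=0$, a fixed disc around the origin eventually lies in $\{\phi_n<144\}$. If $Z>0$, then $\phi_n$ is eventually strictly convex on a fixed disc around the origin and has at most one critical point. In both cases $\{\phi_n<144\}$ is connected. Its projection to the $p$ axis, intersected with $J$, is the interval $T_{j,n}$. ∎

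### 3.2 The Limiting Case Under Uniform Forcing

To pass from $d=0$ to small $d>0$, we must rule out that a resonance peak touches the level $\frac1{12}$ on a set of positions of positive measure.

**Lemma 3.2.** *Let $d=0$ and $g>0$. For almost every $p\in\mathcal P(0)$, the damper $(p,g)$ is strict.*

*Proof.* We may restrict to irrational $p$, for which all frequencies are regular. The value $\Delta(0)$ is analytic in $p\in[0,1]$. At $p=0$ we have $H_{\rm u}(i\omega)=\frac1{12}+\frac{\omega^2}{120}+\cdots$, so $\Delta(0)\ne0$ there. Thus $\Delta(0)$ vanishes for only finitely many $p$.

For $\omega>0$, put $S=\sin\frac\omega2$, $C=\cos\frac\omega2$, and $v=\cos(\omega(p-\frac12))$. Then (2.2) reads

$$
H_{\rm u}(i\omega)=\frac1{\omega^3}\Big[\frac{4S^2+4igS(v-C)}{2SC+ig(v^2-C^2)}-\omega\Big].
$$

So $\Phi=\omega^6|D|^2\big(\frac1{144}-|H_{\rm u}|^2\big)$ is given by

$$
\Phi=\frac{\omega^6}{144}\big[4S^2C^2+g^2(v^2-C^2)^2\big]-(4S^2-2\omega SC)^2-g^2(v-C)^2\big(4S-\omega(v+C)\big)^2 .
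$$

This is a nonzero polynomial in $v$ for every $\omega>0$. Indeed, its quartic coefficient vanishes only at $\omega=\sqrt{12}$, where its cubic coefficient is $8g^2\omega S\neq0$.

Let $\mathcal R(\omega)$ be the resultant in $v$ of $\Phi$ and $(1-v^2)\partial_v\Phi$, with formal degrees $4$ and $5$. It is entire in $\omega$. As $\omega\to\infty$ through $\frac\pi2+4\pi\mathbb N$,

$$
144\,\omega^{-6}\Phi\to1+g^2(v^2-\tfrac12)^2 .
$$

This limit has no real root, while its derivative has only real roots. Hence $\mathcal R\not\equiv0$.

Now regard $\Phi$ as a function of $(\omega,p)$. If $\Phi=\partial_p\Phi=0$, then $\mathcal R(\omega)=0$. This leaves countably many $\omega$, and finitely many $p$ for each.

Finally, suppose $p$ is optimal and $\Delta(\omega)=0$ for some $\omega>0$. Then $\Phi(\cdot,p)$ has a minimum at $\omega$, so $\Phi=\partial_\omega\Phi=0$. Apart from the countably many points just found, the zero set of $\Phi$ is covered by countably many smooth graphs $p=P(\omega)$, and our $p$ is a critical value of one of the functions $P$. These values form a null set by Sard's theorem. ∎

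**Theorem 3.3.** *Consider uniform forcing with a fixed viscosity $g>0$.*

*(a) The set $\mathcal P(0)$ is compact and contains no fraction with odd denominator. In particular, it is nowhere dense.*

*(b) The measure of the symmetric difference of $\mathcal P(d)$ and $\mathcal P(0)$ tends to zero as $d\to0$.*

*(c) If $g$ is sufficiently close to $2$, then $\big|[\frac12-r,\frac12+r]\setminus\mathcal P(0)\big|=O(r^{3/2})$ as $r\to0$. In particular, $|\mathcal P(0)|>0$.*

*Proof.* (a) Compactness follows from Lemma 2.2 and lower semicontinuity. If $p=j/n$ with $n$ odd, then $D=0$ and $N_{\rm u}=-4$ at $s=in\pi$, so $H_{\rm u}$ has a pole there.

(b) If $p\notin\mathcal P(0)$, then $p\notin\mathcal P(d)$ for small $d$ by lower semicontinuity. Almost every $p\in\mathcal P(0)$ is irrational and strict. By the Borel–Cantelli lemma, almost every $p$ also satisfies $|p-j/n|<Rn^{-5/2}$ for only finitely many $(j,n)$. For such $p$, choose $M$ larger than all these $n$. Lemma 3.1(a) controls $\omega\ge M\pi$ and (S) controls $\omega\le M\pi$, so $p\in\mathcal P(d)$ for small $d$. Dominated convergence gives the claim.

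(c) Let $d=0$, and fix $M$ as in Lemma 3.1 with $RM^{-3/2}\le\frac14$. We claim that $|H_{\rm u}(i\omega)|\le\frac1{12}$ for $\omega\le M\pi$ and all $(p,g)$ near $(\frac12,2)$. Otherwise, take a violating sequence with $(p,g)\to(\frac12,2)$. The limit damper is strict by Theorem 2.1. So $\omega\ge1$ by (S), and the sequence is resonant by Lemma 2.3(a). Since $n$ is bounded, $n=2j$ eventually. Lemma 2.3(c) then gives the contradiction

$$
\limsup|H_{\rm u}|\le\frac1{4\pi^2}+\frac1{\pi^3}<\frac1{12}.
$$

So near $\frac12$ only the gaps with odd $n\ge M$ are removed, and the usual small-divisor estimate applies. We have $|j/n-\frac12|\ge\frac1{2n}$ and $Rn^{-5/2}\le\frac1{4n}$. If $T_{j,n}$ meets $[\frac12-r,\frac12+r]$, it follows that $|j/n-\frac12|\le2r$ and $n\ge\frac1{4r}$. For each $n$ there are at most $4rn+1\le8rn$ such $j$. The removed measure is at most

$$
\sum_{n\ge1/(4r)}8rn\cdot2Rn^{-5/2}=O(r^{3/2}).\qquad∎
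$$

### 3.3 The Number of Components

Let $\mathcal N(A)$ denote the number of connected components of a set $A$.

**Theorem 3.4.** *For every fixed $g>0$,*

$$
\lim_{d\to0^+}d^{2/3}\,\mathcal N(\mathcal P(d))=\frac{2\cdot96^{2/3}}{\pi^4}\,|\mathcal P(0)|\ \le\ \liminf_{d\to0^+}d^{2/3}\,\mathcal N(\mathcal O_{\rm u}(d)).
$$

*The limit is positive for $g$ near $2$.*

*Proof.* By Möbius inversion, the number of reduced fractions with odd denominator at most $\Lambda$ in a fixed interval $I$ is

$$
\frac{|I|\Lambda^2}4\prod_{m\text{ odd prime}}(1-m^{-2})+o(\Lambda^2)=\Big(\frac2{\pi^2}|I|+o(1)\Big)\Lambda^2.\tag{3.1}
$$

Fix $0<\varepsilon<\frac12$. Choose a finite union $U$ of closed intervals in $J\setminus\mathcal P(0)$ that contains relative neighborhoods of the endpoints of $J$ and satisfies $|J\setminus U|\le|\mathcal P(0)|+\varepsilon$. Take $M\ge\varepsilon^{-2}$ as in Lemma 3.1, so large that every gap with $n\ge M$ and $j/n\notin J$ lies in $U$. For small $d>0$,

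$$
\mathcal B:=J\setminus\mathcal P(d)=\mathcal L(d)\cup\bigcup_{n\ge M\text{ odd}}\ \bigcup_jT_{j,n},
$$

where $\mathcal L(d)$ is the set of $p\in J$ with $|H_{\rm u}(i\omega)|>\frac1{12}$ for some $\omega\in[0,M\pi]$.

*Upper bound.* The fibers of a bounded subanalytic set under a coordinate projection have a uniformly bounded number of components (Gabrielov's theorem; see [BM88, Theorem 3.14]). After clearing denominators, the inequality $|H_{\rm u}|^2>\frac1{144}$ defines such a set of triples $(\omega,p,d)\in[0,M\pi]\times J\times(0,1]$. Hence $\mathcal N(\mathcal L(d))$ is bounded independently of $d$. By lower semicontinuity, $U\subset\mathcal B$ for small $d$. So only boundedly many components of $\mathcal B$ meet $\mathcal L(d)\cup U$.

By Lemma 3.1(b), every other component contains a whole nonempty gap with $n\le(1+\varepsilon)\Lambda$. There are $O(\varepsilon\Lambda^2)$ such gaps with $n>(1-\varepsilon)\Lambda$. In the remaining cases, Lemma 3.1(c) shows that the component contains a fraction in $J\setminus U$ with odd denominator at most $\Lambda$. By (3.1),

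$$
\mathcal N(\mathcal P(d))\le\mathcal N(\mathcal B)+1\le\frac2{\pi^2}\Lambda^2\big(|\mathcal P(0)|+O(\varepsilon)+o(1)\big).
$$

*Lower bound.* By Lemma 3.2 and (S), almost every point of $\mathcal P(0)$ has a neighborhood that misses $\mathcal L(d)$ for small $d$. So there is a finite union $V\subset J$ of intervals with $|V|\ge|\mathcal P(0)|-\varepsilon$ that misses $\mathcal L(d)$ for small $d$.

Consider the reduced fractions $j/n\in V$ with $n$ odd and $\varepsilon\Lambda\le n\le(1-\varepsilon)\Lambda$, and attach to each the point

$$
x_{j,n}=j/n+Rn^{-5/2}.
$$

Distinct fractions with denominators at most $2\Lambda$ are at least $1/(4\Lambda^2)$ apart, and $2Rn^{-5/2}\le1/(4\Lambda^2)$ for small $d$. Thus the points $x_{j,n}$ interlace with the fractions, and all but boundedly many lie in $V$.

If $x_{j,n}\in V$ is not optimal, it lies in a gap $T_{l,m}$ with $M\le m\le2\Lambda$. We cannot have $l/m=j/n$, because then $m\ge n$ and the gap is too short to reach $x_{j,n}$. Hence $Rn^{-5/2}\le\frac12|j/n-l/m|$, and

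$$
0<|j/n-l/m|<2Rm^{-5/2}.
$$

By the spacing bound, each pair $(l,m)$ accounts for at most $16R\Lambda^2m^{-5/2}$ fractions $j/n$. The sum over $0\le l\le m$ and $m\ge M$ is $O(\Lambda^2M^{-1/2})=O(\varepsilon\Lambda^2)$. By (3.1), at least

$$
\frac2{\pi^2}\Lambda^2\big(|\mathcal P(0)|-O(\varepsilon)-o(1)\big)
$$

of the points $x_{j,n}$ are optimal. By Lemma 3.1(c), any two of them are separated by a position that is not optimal for any viscosity. They therefore belong to different components of $\mathcal P(d)$, and the dampers $(x_{j,n},g)$ belong to different components of $\mathcal O_{\rm u}(d)$.

Let $d\to0$ and then $\varepsilon\to0$. Positivity of the limit is Theorem 3.3(c). ∎

The example of [MGT25] has scaled damping $d=0.8$, so $\Lambda\approx1.6$, far from the regime in which many gaps are open. Lemma 3.1(c) also bears on discretization. For small $d$, on a uniform grid with an odd number $n$ of cells and $M\le n\le(1-\varepsilon)\Lambda$, no grid point is an optimal position for the continuous problem.

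## 4 Boundary Forcing

Lemma 2.3(b) weights the $n$th resonance by $n^{-1}$ under boundary forcing, compared with $n^{-3}$ under uniform forcing. As a result, far fewer positions survive. We find them in Section 4.1 and treat small $d>0$ in Section 4.2.

### 4.1 Deriving the Optimal Set Without Internal Damping

**Theorem 4.1.** *There are compact intervals $I_2$ and $I_4$, containing $2$ and $4$ respectively in their interiors, such that*

$$
\mathcal O_{\rm b}(0)=\big(\{\tfrac12\}\times I_2\big)\cup\big(\{\tfrac14\}\times I_4\big).
$$

*For $\nu\in\{2,4\}$ and $g$ in the interior of $I_\nu$, the damper $(1/\nu,g)$ is strict.*

*Proof.* For $d=0$, formula (2.2) reads

$$
H_{\rm b}(i\omega)=\frac{1-\cos\omega+ig\sin(\omega p')\,(1-\cos(\omega p))}{\omega\,\big(\sin\omega+ig\sin(\omega p)\sin(\omega p')\big)}.\tag{4.1}
$$

*Step 1: other positions are not optimal.* Let $(p,g)$ be optimal. At $\omega=n\pi$ with $n$ odd, the numerator has real part $2$, so

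$$
\pi g\,n\sin^2(n\pi p)\ge4\qquad\text{for all odd }n\ge1.\tag{4.2}
$$

If $p$ is irrational, the denominators $n$ of its convergents satisfy $\operatorname{dist}(np,\mathbb Z)<1/n$. Consecutive denominators are coprime, so infinitely many are odd, which contradicts (4.2). Thus $p=a/\nu$ in lowest terms. By (4.2), $\nu$ is even, and hence $a$ is odd.

Suppose $a\ge3$, so that $\nu\ge4$. At $\omega=\pi/p$ we have $\sin\omega\ne0$, and (4.1) has imaginary part $-2gp/\pi$. Hence $g\le\pi\nu/(4a)$. Choose $1\le n\le\nu/2$ with $na\equiv\pm1\pmod\nu$. This $n$ is odd and $\sin^2(n\pi p)\le\pi^2/\nu^2$, so (4.2) gives

$$
a\le\frac{\pi^4}{16}\cdot\frac n\nu\le\frac{\pi^4}{32}<4 .
$$

So $a=3$. Then $3n=\nu\pm1$ and $n/\nu\le\frac5{12}$, and the first inequality gives $a<3$, a contradiction.

Therefore $p=1/\nu$. If $\nu\ge6$, take $\omega=\pi/p'$, where the response does not depend on $g$:

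$$
|H_{\rm b}(i\omega)|=\frac{\nu-1}{\pi\nu}\cot\frac\pi{2(\nu-1)}\ge\frac5{6\pi}\cot\frac\pi{10}>\frac12 .
$$

This leaves $\nu=2$ and $\nu=4$.

*Step 2: the optimal viscosities form intervals.* With $\theta=\omega/\nu$ and $c=\cos\theta$,

$$
2H_{\rm b}(i\omega)=
\begin{cases}
\dfrac{2\sin\theta+ig(1-c)}{\theta\,[2c+ig\sin\theta]},&\nu=2,\\[3mm]
\dfrac{8c^2\sin\theta+ig(4c^2-1)(1-c)}{2\theta\,[4c(2c^2-1)+ig(4c^2-1)\sin\theta]},&\nu=4.
\end{cases}\tag{4.3}
$$

The square brackets are periodic and have no real zeros for $g>0$. So $\Delta$ has the sign of

$$
\theta^{-4}\big(|\text{denominator}|^2-|\text{numerator}|^2\big),
$$

which is continuous at $\theta=0$ and affine in $g^2$. The optimal viscosities therefore form an interval $I_\nu$, which is compact by Lemma 2.2.

Since $H_{\rm b}(i\omega)\to0$ as $\omega\to\infty$, locally uniformly in $g$, any strict viscosity is interior to $I_\nu$. If one strict viscosity exists, convex combinations in $g^2$ show that every interior point is strict. For $\nu=2$, the viscosity $2$ is strict by Theorem 2.1.

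*Step 3: the damper $(\frac14,4)$ is strict.* Here $|2H_{\rm b}|^2=A/(4\theta^2B)$, with

$$
A=4c^4(1-c^2)+(4c^2-1)^2(1-c)^2,\qquad B=c^2(2c^2-1)^2+(1-c^2)(4c^2-1)^2>0 .
$$

As $A$ and $B$ depend only on $c$, it suffices to treat $0\le\theta\le\pi$. From $\theta^2\ge2(1-c)$ we get

$$
4\theta^2B-A\ge8(1-c)B-A=(1-c)^2\big[c^2+(7+8c)(1-3c^2)(1-4c^2)\big].
$$

The bracket is positive for $-\frac78\le c\le1$. Indeed, it equals $7$ at $c=0$, and its second term is negative only when $\frac14<c^2<\frac13$. There $7+8c<12$ and $(1-3c^2)(1-4c^2)\ge-\frac1{48}$, so that term exceeds $-\frac14$. This proves $\Delta>0$ for $c\ge-\frac78$, including at $\theta=0$.

For $c<-\frac78$, put $\sigma=\sin\theta\in[0,\frac12)$. Then

$$
B=1+4\sigma^2(1-\sigma^2)(1-3\sigma^2)\ge1,\qquad\tfrac14A\le\sigma^2+(3-4\sigma^2)^2\le9-19\sigma^2 .
$$

Also $\theta=\pi-\arcsin\sigma\ge\pi(1-\sigma/3)$, so $\theta^2\ge9.8-6.6\sigma$. Hence

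$$
\theta^2B-\tfrac14A\ge0.8-6.6\sigma+19\sigma^2>0,
$$

because this quadratic has negative discriminant. ∎

A rough numerical evaluation of (4.3) gives $I_2\approx[1.9,\,3.0]$ and $I_4\approx[3.3,\,4.2]$. These values are not used in any proof. Theorem 4.1 also shows that no other damper has the positivity property of Theorem 2.1.

**Corollary 4.2.** *If the impulse response under boundary forcing is nonnegative for $d=0$, or for a sequence of values $d\to0$ with the damper fixed, then $(p,g)=(\frac12,2)$.*

*Proof.* Complete monotonicity of $H_{\rm b}$ on $(0,\infty)$ passes to the limit, so by Bernstein's theorem we may assume $d=0$. As in Theorem 2.1, the damper is then optimal, so $p\in\{\frac12,\frac14\}$. With $x=e^{-sp}$ and $\gamma=(2-g)/(2+g)$, expanding (2.2) gives

$$
\frac{sH_{\rm b}(s)}{1-x}=
\begin{cases}
1+\gamma x-\gamma x^2+\cdots,&p=\frac12,\\
1+\gamma x+\cdots,&p=\frac14.
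\end{cases}
$$

The coefficients are the values of the impulse response on successive intervals of length $p$. For $p=\frac12$, this forces $g=2$. For $p=\frac14$, it forces $g\le2$, whereas (4.2) with $n=1$ requires $g\ge8/\pi$. ∎

### 4.2 The Limiting Case Under Boundary Forcing

For $\nu\in\{2,4\}$, define

$$
w_\nu(g)=\frac1{8g}-\frac{2(\nu-1)^2}{\pi^2\nu^4}\,g .
$$

The next theorem shows that, to first order, $\mathcal O_{\rm b}(d)$ consists of the two strips $|p-1/\nu|\le w_\nu(g)\,d$, $g\in I_\nu$.

**Theorem 4.3.** *Consider sequences with $d>0$ and $d\to0$.*

*(a) Every sequence $(p,g)\in\mathcal O_{\rm b}(d)$ has a subsequence along which, for some $\nu\in\{2,4\}$,*

$$
g\to g_0,\qquad\frac{p-1/\nu}d\to\xi,\tag{4.4}
$$

*with $g_0\in I_\nu$ and $|\xi|\le w_\nu(g_0)$.*

*(b) If (4.4) holds with $g_0$ in the interior of $I_\nu$ and $|\xi|<w_\nu(g_0)$, then eventually $(p,g)\in\mathcal O_{\rm b}(d)$.*

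*The function $w_\nu$ is positive in the interior of $I_\nu$, and*

$$
\lim_{d\to0^+}\frac{\operatorname{area}\mathcal O_{\rm b}(d)}d=2\int_{I_2}w_2(g)\,dg+2\int_{I_4}w_4(g)\,dg .
$$

*Proof.* Put $\mu=2g_0(\nu-1)/(\pi\nu^2)$, so that $w_\nu(g_0)=(\frac14-\mu^2)/(2g_0)$. By (4.3) at $\theta=\pi$, the number $\mu$ equals $|H_{\rm b}(i\nu\pi)|$ for the damper $(1/\nu,g_0)$ at $d=0$. Strictness thus gives $w_\nu>0$ in the interior of $I_\nu$.

Suppose (4.4) holds with $\xi$ finite, and put $\chi=2g_0\xi$. For a resonant sequence with $n=\nu j$ and $j$ odd, we have $\rho=n\pi(p-1/\nu)$, and (2.5) becomes

$$
|H_{\rm b}|=\frac{|\zeta|}{|W|}\,\Big|\frac\mu j-i\chi\frac d\zeta\Big|+o(1).\tag{4.5}
$$

Since $\operatorname{Re}\zeta=d/2$, the point $d/\zeta$ lies on the circle with center $1$ and radius $1$. The supremum of the second factor in (4.5), over this circle and all $j\ge1$, is reached at $j=1$ and equals

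$$
E=\sqrt{\mu^2+\chi^2}+|\chi| .
$$

We have $E\le\frac12$ exactly when $|\chi|\le\frac14-\mu^2$, that is, when $|\xi|\le w_\nu(g_0)$. The same holds with strict inequalities.

(a) By Lemma 2.2, lower semicontinuity, and Theorem 4.1, a subsequence satisfies $p\to1/\nu$ and (4.4), with $g_0\in I_\nu$ and $\xi\in[-\infty,\infty]$. Take $\omega=\nu\pi+td$ with $t\in\mathbb R$ fixed. This sequence is resonant, with $n=\nu$, $j=1$, and $\zeta=d(\frac12+it)$.

If $\xi$ is infinite, then $W=o(|\rho|)$, and (2.5) with $t=0$ gives $|H_{\rm b}|\to\infty$. So $\xi$ is finite. Then $\rho=O(d)$ and $W/\zeta\to1$. As $t$ varies, $d/\zeta$ covers the circle except for the origin. Optimality and (4.5) give $E\le\frac12$.

(b) Suppose that $|H_{\rm b}(i\omega)|>\frac12$ along a subsequence. The damper $(1/\nu,g_0)$ is strict at $d=0$. So $\omega\ge1$ by (S), and the sequence is resonant by Lemma 2.3(a). By Lemma 2.3(c), $n$ and $j$ are not both even.

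If $n=\nu j$, then $j$ is odd, and (2.4) and (4.5) give $\limsup|H_{\rm b}|\le E<\frac12$.

If $n\ne\nu j$, then $|n/\nu-j|\ge1/\nu$. Since $\rho\to0$, it follows that $n|p-1/\nu|\ge1/\nu-o(1)$. Hence $n\to\infty$ and $\limsup1/(nd)\le\nu|\xi|$. For even $n$, (2.4) and (2.5) give

$$
|H_{\rm b}|=O\Big(\frac1n+\frac{|\rho|}{nd}\Big)+o(1)\to0 .
$$

For odd $n$, Lemma 2.3(b) gives

$$
\limsup|H_{\rm b}|\le\frac{4\nu|\xi|}\pi\le\frac\nu{2\pi g_0}\le\frac14 .
$$

Here we used $|\xi|\le1/(8g_0)$ and $g_0\ge2\nu/\pi$, which is (4.2) with $n=1$. Every case is contradictory, so (b) holds.

Finally, in the coordinates $\big((p-1/\nu)/d,\,g\big)$, the two parts of $\mathcal O_{\rm b}(d)$ stay bounded by (a). Their indicator functions converge almost everywhere by (a) and (b). Dominated convergence gives the area. ∎

The width is set by mode $\nu$, which has a node at the optimal position. This mode is excited from the boundary, but it has zero average and is invisible in the output when $p=1/\nu$. A displaced damper couples it to the output, and to first order only the internal damping limits the resulting peak.

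## 5 Conclusions

For a homogeneous string with average displacement as the output, one damper attains the static lower bound for every internal damping and every nonnegative forcing profile. As $d\to0$, the optimal region breaks into at least a constant multiple of $d^{-2/3}$ pieces under uniform forcing. Under boundary forcing, it contracts at rate $d$ onto the positions $\ell/2$ and $\ell/4$.

Our descriptions for small $d>0$ are asymptotic and come with no explicit threshold. Under uniform forcing, the count of components is exact at fixed viscosity, but we proved only a lower bound in the plane. We also did not determine the full range of viscosities for which $\mathcal P(0)$ has positive measure.
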